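\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\spn}{span}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

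\title{Saturation of Source Condition Double Robust Inference\\ under Finitely Many Realizable Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{source} obtain root-$n$ inference on functionals of inverse problems over general function classes. Their requirement on the critical radius $\delta_n$ approaches $o(n^{-1/4})$ as the order $\beta$ of a source condition grows. It rests on the assumption that the hypothesis class contains the first $t$ Tikhonov iterates of the solution, with $t$ growing with $\beta$. We show that for fixed $t$ no value of $\beta$ restores this limit. In the worst case over classes of radius $\delta_n$, every estimator of the solution has $L_2$ error at least of order $\delta_n^{(2t+1)/(2t+2)}$. This holds for convex classes and operators with closed range, and with any $t$ bounded spectral filters in place of the iterates. If non-convex classes are allowed, uniform root-$n$ estimation of the functional requires $\delta_n=O(n^{-(t+1)/(4t+3)})$, even when both the primal and the dual problem have source order $\beta$ and $t$ realizable Tikhonov iterates. For $\beta\ge 2t+1$ we attain both bounds under a sup-norm smoothness condition, which the hard instances also satisfy.
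\end{abstract}

\section{Introduction}

Instrumental variable regression, proximal causal inference and several missing data problems lead to a parameter of the form
\[
\theta_0=\E[\tilde m(W;h_0)],\qquad \cT h_0=r_0 .
\]
Here $\tilde m$ is a known linear map, $\cT$ is an unknown conditional expectation operator, and $h_0$ is the minimum norm solution. The functional defines a dual problem $\cT^*q_0=a_0$. The doubly robust estimator built from $\hat h$ and $\hat q$ has bias at most
\[
\cB_n:=\min\big\{\|\cT(\hat h-h_0)\|\,\|\hat q-q_0\|,\ \|\hat h-h_0\|\,\|\cT^*(\hat q-q_0)\|\big\}.
\]

\citet{source} bound $\cB_n$ in terms of two numbers. One is the critical radius $\delta_n$ of the function classes. The other is the order $\beta$ of a source condition, $h_0=(\cT^*\cT)^{\beta/2}w_0$ or its dual analogue, which has to hold for only one of the two problems. In their most favorable regime, that of smooth function spaces, root-$n$ inference is possible when $\delta_n=o(n^{-(1+\beta)/(2+4\beta)})$. As $\beta\to\infty$ this becomes the familiar $o(n^{-1/4})$.

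A third number appears in their assumptions but not in this formula. To exploit order $\beta$, they assume that the hypothesis class $\cH$ contains the population Tikhonov iterates
\begin{equation}\label{eq:iterates}
h_{*,j}=h_0-\lambda^j(\cT^*\cT+\lambda)^{-j}h_0,\qquad j=1,\dots,t,
\end{equation}
for some $t\ge(\beta+1)/2$. With a known operator, iterating further costs only computation. Here each iteration adds a modeling assumption about a function of the unknown operator. One may hope that a better estimator, or a better short list of auxiliary functions, would give access to the whole source condition. We show that neither does.

\vspace{.5em}\noindent\textbf{Main contribution.}
With $t$ realizable iterates, a source condition of any order is worth no more than one of order $2t+1$. The following results hold for fixed $t\ge0$, under the realizability and closedness conditions of \citet{source}. The lower bounds are worst-case over classes of radius $\delta_n$, so the classes may depend on $n$.
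\begin{enumerate}
\item For every $\beta$, no estimator of $h_0$ has error of smaller order than $\delta_n^{(2t+1)/(2t+2)}$ (Theorem~\ref{thm:solution}). The iterates may be replaced by any $t$ functions $\varphi_j(\cT^*\cT)h_0$ with $|\varphi_j|\le 1$. The classes are convex, and the nonzero spectrum of $\cT^*\cT$ is bounded away from zero.
\item For every $\beta$, no estimator of $\theta_0$ has error of smaller order than $\delta_n^{(4t+3)/(2t+2)}$, even if \emph{both} problems have source order $\beta$ and $t$ realizable Tikhonov iterates (Theorem~\ref{thm:functional}). Here the classes are finite rather than convex.
\item If $\beta\ge2t+1$ and the sup-norm smoothness condition of \citet[Remark 2]{source} holds with exponent one, both bounds are attained, the second up to the parametric term $n^{-1/2}$ (Theorem~\ref{thm:upper}). The estimator is their iterated estimator followed by one projection. It need not know which problem is the well-posed one.
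\end{enumerate}
The hard instances satisfy the smoothness condition. In that regime the exact root-$n$ threshold over general classes is therefore
\[
\delta_n\asymp n^{-\alpha_t},\qquad \alpha_t:=\frac{t+1}{4t+3},
\]
which takes the values $\frac13,\frac27,\frac3{11},\dots$ and never equals $\frac14$. As Table~\ref{tab:rates} shows, the doubly robust guarantee of \citet{source} can be had with one iterate fewer, but not with two fewer.

\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
 & \citet{source} & Optimal\\
\midrule
Exponent of $\delta_n$ in $\|\hat h-h_0\|$ & $2t/(2t+1)$ & $(2t+1)/(2t+2)$\\
Required $\alpha$ in $\delta_n=o(n^{-\alpha})$, well-posed side unknown & $t/(4t-1)$ & $(t+1)/(4t+3)$\\
\bottomrule
\end{tabular}
\caption{Rates over general classes with $t\ge1$ realizable iterates, $\beta\ge2t+1$, the best $\lambda$, and sup-norm smoothness.}
\label{tab:rates}
\end{table}

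\vspace{.5em}\noindent\textbf{Main techniques.}
The usual lower bounds for inverse problems perturb $h_0$ along a singular function with a small singular value. A source condition of high order forbids this, so we use a \emph{spurious} singular function. Closedness lets the data reveal $\cT$ on the span of $\cH$. The compression of $\cT^*\cT$ to that span can have a small eigenvalue $s$ that is far from the spectrum of $\cT^*\cT$ on which $h_0$ lives. We conceal the rest of the operator with rapidly varying random signs. The coefficient $\epsilon$ of $h_0$ on the spurious eigenvector is then visible only through a signal of size $\epsilon\sqrt s$.

This coefficient can be as large as $\sqrt s$ times the distance from $x\mapsto(x-s)^{-1}$ to $\spn\{1,\varphi_1,\dots,\varphi_t\}$. An interpolation argument shows that, whatever the filters, this distance is at least of order $s^t$ for some $s$ of any prescribed small magnitude. Solving $s^{t+1}=\delta_n$ gives the rate. For the functional we use a spurious primal--dual pair. We couple the two by a quadrature rule, so that the sign of $\theta_0$ leaves no trace in the visible part of the operator.

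\section{Related Work}

\noindent\textbf{Estimation over general classes.}
\citet{dikkala} obtain weak metric rates for adversarial estimators under closedness. Strong metric rates under a source condition are due to \citet{liao}, \citet{colt} and \citet{source}, and to \citet{rdiv} when a conditional density model is available. \citet{tan} select the regularization level from the data. They assume realizability of the iterates, and with $t$ iterations they match the known-source rates for $\beta\le2t-1$. \citet{shen} extend the framework to equations with no solution. These results are upper bounds. We are not aware of earlier lower bounds in terms of the number of realizable iterates.

\vspace{.5em}\noindent\textbf{Saturation and lower bounds.}
Classically, $t$-fold Tikhonov regularization saturates at order $2t$, and other methods avoid the saturation \citep{engl}. The saturation proved here belongs to the statistical model and binds every method. Minimax lower bounds for instrumental variables \citep{hall,chen} and for noisy operators \citep{hoffmann,johannes} are driven by the decay of the true singular values. In Theorem~\ref{thm:solution} there is no such decay.

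\vspace{.5em}\noindent\textbf{Tools.}
Spurious eigenvalues of compressions are known in numerical analysis as spectral pollution \citep{davies}. Altering an operator outside the subspace that a method has explored is the basis of the oracle lower bounds of \citet{nemirovsky}. Mixing over random signs on a fine partition is standard for functionals of regressions \citep{robins,bkw,jin}, and \citet{foster} conceal a transition operator by a related randomization. The constraint set in our projection step is a variant of the one in \citet{source}.

\section{Problem Statement and Preliminaries}

We observe $2n$ independent copies of $W$, and $X$ and $Z$ are functions of $W$. Let $\bar\cH\subseteq L_2(X)$ and $\bar\cQ\subseteq L_2(Z)$ be closed subspaces, and let $\cT h$ be the projection of $\E[h(X)\mid Z]$ onto $\bar\cQ$. Known linear maps $m$ and $\tilde m$ define $r_0\in\bar\cQ$ and $a_0\in\bar\cH$ through $\E[m(W;q)]=\ip{r_0}{q}$ and $\E[\tilde m(W;h)]=\ip{a_0}{h}$. We assume that $\cT h=r_0$ and $\cT^*q=a_0$ are solvable, and write $h_0$ and $q_0$ for the minimum norm solutions. The statistician is given classes $\cH,\cG\subseteq\bar\cH$ and $\cQ,\cF\subseteq\bar\cQ$.

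\begin{assumption}[Realizability and closedness]\label{ass:closed}
$h_0\in\cH$, $q_0\in\cQ$, $\cT(h_0-\cH)\subseteq\cF$ and $\cT^*(q_0-\cQ)\subseteq\cG$.
\end{assumption}

Let $\cD_X$ be the set of differences of two elements of $\cH\cup\cG\cup\{0\}$, and define $\cD_Z$ in the same way from $\cQ\cup\cF\cup\{0\}$. Let $\cL$ consist of the elements of $\cD_X\cup\cD_Z$, their pairwise products, and the functions $m(\cdot\,;d)$, $d\in\cD_Z$, and $\tilde m(\cdot\,;d)$, $d\in\cD_X$.

\begin{assumption}[Boundedness and complexity]\label{ass:complexity}
The four classes are bounded by $1$. For $d\in\cD_Z$ we have $|m(W;d)|\le2$ and $\|m(\cdot\,;d)\|\le K\|d\|$, and likewise for $\tilde m$ on $\cD_X$. With independent uniform signs $\varsigma_i$, the number $\delta_n\in(0,1]$ satisfies
\[
\E\sup\Big\{\frac1n\sum_{i=1}^n\varsigma_i\,l(W_i):\ l\in[0,1]\cdot\cL,\ \|l\|\le\delta_n\Big\}\le\delta_n^2 .
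\]
\end{assumption}

The class $\cL$ contains every class whose star hull is used to define $\delta_n$ in \citet{source}. Our lower bounds therefore also hold with their definition.

\begin{definition}[Regular problem]\label{def:regular}
A \emph{filter family} is a list $\bphi=(\varphi_1,\dots,\varphi_t)$ of Borel functions from $[0,1]$ to $[-1,1]$. The primal problem is \emph{$(\beta,\bphi)$-regular} if
\begin{itemize}
\item[(a)] $h_0=(\cT^*\cT)^{\beta/2}w_0$ with $\|w_0\|\le1$;
\item[(b)] $\varphi_j(\cT^*\cT)h_0\in\cH$ for $j=1,\dots,t$;
\item[(c)] the functions $f_j:=\cT(h_0-\varphi_j(\cT^*\cT)h_0)$ satisfy $\|f_j\|_{L_\infty}\le K\|f_j\|$.
\end{itemize}
Regularity of the dual problem is defined with $(q_0,\cT^*,\cQ)$ in place of $(h_0,\cT,\cH)$.
\end{definition}

The \emph{Tikhonov family} at level $\lambda\in(0,1]$ is $\varphi_j(x)=1-\lambda^j/(x+\lambda)^j$, which gives \eqref{eq:iterates}. For this family, (b) is the realizability condition of \citet[Theorem 6]{source}, and (c) is the condition of their Remark~2 with exponent one. For the \emph{trivial family} $\varphi_j\equiv1$, conditions (b) and (c) add nothing to Assumption~\ref{ass:closed}.

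\vspace{.5em}\noindent\textbf{Notation and conventions.}
We write $\|\cdot\|$ for the $L_2$ norm of a function and $|\cdot|$ for the Euclidean norm. The average and the empirical norm over the first $n$ observations are $\E_n$ and $\|\cdot\|_n$, and $\E_n'$ is the average over the other $n$. Positive constants $c,C$ depend only on $t$, $\beta$ and $K$. We assume that suprema are measurable and that empirical optima are attained.

\section{Lower Bound for the Solutions}

The lower bounds use instrumental variable regressions: $W=(X,Z,Y,\tilde Y)$, $\bar\cH=L_2(X)$, $\bar\cQ=L_2(Z)$, $m(W;q)=Yq(Z)$ and $\tilde m(W;h)=\tilde Yh(X)$. In this setting, a \emph{$(\beta,\bphi,\bphi')$-model} consists of four classes and a finite set of laws of $W$. Under each law, Assumptions~\ref{ass:closed} and~\ref{ass:complexity} must hold, the primal problem must be $(\beta,\bphi)$-regular, and the dual problem must be $(\beta,\bphi')$-regular, all with $K=\sqrt{4t+9}$. Estimators may depend on the model.

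If both families are Tikhonov at level $\lambda$, let $\tau:=\max\{\lambda,\delta_n^{1/(t+1)}\}$. Otherwise let $\tau:=\delta_n^{1/(t+1)}$. Define
\[
\Delta_n:=\sqrt{\delta_n\tau^t}\ \ge\ \delta_n^{(2t+1)/(2t+2)} .
\]

\begin{theorem}[Saturation for arbitrary filters]\label{thm:solution}
For every integer $t\ge0$ and every $\beta>0$ there are $c,C>0$ with the following property. Let $C/\sqrt n\le\delta_n\le1$, and let $\bphi,\bphi'$ be any filter families of length $t$. Then there is a $(\beta,\bphi,\bphi')$-model with convex classes in which the spectrum of $\cT^*\cT$ always lies in $\{0\}\cup[c,1]$, and in which all estimators $\hat h,\hat q$ satisfy, under some law and with probability at least $0.9$,
\[
\min\{\|\hat h-h_0\|,\ \|\hat q-q_0\|\}\ge c\,\Delta_n .
\]
If $\hat h\in\cH$ and $\hat q\in\cQ$, then also $\cB_n\ge c\,\delta_n\Delta_n$ on the same event.
\end{theorem}

The constants are uniform over the filters, so the filters may depend on $n$ and $\delta_n$ in any way. They may be Tikhonov solutions at $t$ different levels, Landweber iterates at $t$ stopping times, or spectral cut-offs.

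\vspace{.5em}\noindent\textbf{Comparison with a known operator.}
Under Assumptions~\ref{ass:closed} and~\ref{ass:complexity} one can find $\hat h$ with $\|\cT(\hat h-h_0)\|=O(\delta_n)$; see Theorem~\ref{thm:upper}. If $\cT$ were known, projecting $\hat h$ onto the orthogonal complement of its null space would give error $O(\delta_n)$ in these models. The polynomial loss is due entirely to not knowing $\cT$.

\section{Lower Bound for the Functional}

Theorem~\ref{thm:solution} limits arguments that go through $\cB_n$. It does not make $\theta_0$ hard to estimate, because under a spectral gap the bias is bounded by a constant times the product of the two weak errors. The next construction adds one small singular value to $\cT$. Both $h_0$ and $q_0$ are orthogonal to its singular functions, so no source condition is affected.

\begin{theorem}[Saturation for the functional]\label{thm:functional}
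For every integer $t\ge0$ and every $\beta>0$ there are $c,C>0$ with the following property. Let $C/\sqrt n\le\delta_n\le1$, and let $\bphi,\bphi'$ be filter families of length $t$ such that either
\begin{itemize}
\item[(i)] both are Tikhonov at a common level $\lambda\in(0,1]$, or
\item[(ii)] $\bphi$ is arbitrary and $\bphi'$ is trivial.
\end{itemize}
Then there is a $(\beta,\bphi,\bphi')$-model with finite classes in which every estimator $\hat\theta$ satisfies, under some law and with probability at least $0.4$,
\[
|\hat\theta-\theta_0|\ \ge\ c\,\delta_n\Delta_n\ \ge\ c\,\delta_n^{(4t+3)/(2t+2)} .
\]
\end{theorem}

Source condition double robustness asks for only one regular problem. Case (i) shows that the obstruction remains when both problems are regular. Case (ii) shows that it remains when we know which problem is the regular one and may choose its filters freely.

\begin{remark}[Convexity]
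Assumption~4 of \citet{source} takes $\cH$ and $\cQ$ convex. Their proofs use this for a first-order condition, which holds anyway because the regularized solutions minimize over all of $\bar\cH$. Theorem~\ref{thm:upper} below does not use convexity either. For convex classes we prove only Theorem~\ref{thm:solution}. We leave open whether an argument that avoids $\cB_n$ can exploit convexity to estimate $\theta_0$ faster.
\end{remark}

\section{Projected Iterated Tikhonov Estimator}

Let $\ell(h,f):=2(m(W;f)-h(X)f(Z))-f(Z)^2$ and $L_n(h):=\max_{f\in\cF}\E_n[\ell(h,f)]$. Starting from $\hat h_0=0$, compute the iterates of \citet{source},
\[
\hat h_j\in\argmin_{h\in\cH}\ L_n(h)+\lambda\|h-\hat h_{j-1}\|_n^2,\qquad j=1,\dots,t .
\]
Then project the last iterate onto the set of functions with small loss:
\[
\hat h\in\argmin\big\{\|h-\hat h_t\|_n:\ h\in\cH,\ L_n(h)\le C_1\delta_n^2\big\}.
\]
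The constant $C_1=C_1(K)$ is fixed in \eqref{eq:game}. If the set is empty, take any $\hat h\in\cH$. Define $\hat q$ in the same way from the dual problem, and set
\[
\hat\theta:=\E_n'\big[\tilde m(W;\hat h)+m(W;\hat q)-\hat h(X)\hat q(Z)\big].
\]

\begin{theorem}[Matching upper bound]\label{thm:upper}
Suppose that Assumptions~\ref{ass:closed} and~\ref{ass:complexity} hold. Let $\bphi$ be the Tikhonov family of length $t\ge 0$ at level $\lambda\in(0,1]$. For $\beta\ge1$ put
\[
b:=\min\{\beta,2t+1\},\qquad e_n^2:=\delta_n^2/\lambda+\delta_n\lambda^{(b-1)/2}.
\]
With probability at least $1-e^{-n\delta_n^2}$, the following two statements and their dual analogues hold:
\begin{itemize}
\item[(i)] $\|\cT(\hat h-h_0)\|\le C\delta_n$;
\item[(ii)] if the primal problem is $(\beta,\bphi)$-regular, then $\|\hat h-h_0\|\le Ce_n$.
\end{itemize}
If at least one problem is $(\beta,\bphi)$-regular, then for $\zeta\in(0,1)$, with probability at least $1-\zeta-e^{-n\delta_n^2}$,
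\[
|\hat\theta-\theta_0|\le C\big(\sqrt{\log(2/\zeta)/n}+\delta_ne_n\big).
\]
\end{theorem}

If $\beta\ge2t+1$ and $\lambda\ge\delta_n^{1/(t+1)}$, then $e_n\asymp\sqrt{\delta_n\lambda^t}=\Delta_n$. Theorem~\ref{thm:solution} is therefore sharp at every such level, and so is Theorem~\ref{thm:functional} up to the term $n^{-1/2}$. The best of these levels is $\lambda=\delta_n^{1/(t+1)}$. By Theorem~\ref{thm:solution}, no other family of $t$ filters gives a better rate for $h_0$ than the Tikhonov family at this level. At the other extreme, $t$ iterates at a fixed level give the rate $\sqrt{\delta_n}$, the same as no iterates at all.

\begin{corollary}[Exact root-$n$ threshold]\label{cor:threshold}
Fix $t\ge0$, $\beta\ge2t+1$ and $K\ge\sqrt{4t+9}$, and let $n\delta_n^2\to\infty$. Consider all classes, convex or not, and all laws such that Assumptions~\ref{ass:closed} and~\ref{ass:complexity} hold and at least one problem is regular with order $\beta$ and the Tikhonov family of length $t$ at level $\lambda_n$.
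\begin{itemize}
\item[(i)] There are levels $\lambda_n$ for which $\theta_0$ can be estimated uniformly at rate $n^{-1/2}$ if and only if $\delta_n=O(n^{-\alpha_t})$. The same is true if both problems are required to be regular.
\item[(ii)] Let $\delta_n=o(n^{-\alpha_t})$ and $\lambda_n=\delta_n^{1/(t+1)}$. Suppose that the other problem satisfies condition (a) of Definition~\ref{def:regular} with some fixed positive order. Then
\[
\sqrt n(\hat\theta-\theta_0)=\sqrt n\,\E_n'\big[\tilde m(W;h_0)+m(W;q_0)-h_0(X)q_0(Z)-\theta_0\big]+o_p(1).
\]
\end{itemize}
\end{corollary}

\vspace{.5em}\noindent\textbf{Comparison with \citet{source} and \citet{tan}.}
The doubly robust analysis of \citet{source} needs the weak metric bias of $h_{*,t}$ to be $O(\delta_n)$. This restricts it to $\beta\le2t-1$, which is also the range in \citet{tan}. The projection secures the weak metric rate separately. After the projection, the bias of $h_{*,t}$ matters only through its inner product with a function of weak norm $O(\delta_n)$. These two effects extend the range to $\beta\le2t+1$. Without condition (c) our lower bounds remain valid, but we do not claim that they are attained.

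\appendix

\section{Preliminary Lemmas}

Throughout the appendices we write $\delta=\delta_n$. Put
\[
N:=2t+2,\qquad D:=2N+5=4t+9,\qquad \sigma_i:=\frac{1+i/N}{4D},\qquad x_i:=\sigma_i^2\quad(1\le i\le N).
\]
Let $\Phi:=\spn\{1,\varphi_1,\dots,\varphi_t\}$, and define $\Phi'$ from $\bphi'$ in the same way. For $\psi\in\R^N$ write $\psi[\varphi]:=\sum_i\psi_i\varphi(x_i)$. We call $\psi$ an \emph{$s$-weight} for $\Phi$ if
\begin{equation}\label{eq:weight}
\psi[1]=1\qquad\text{and}\qquad\sum_i\psi_ix_i\varphi(x_i)=s\,\psi[\varphi]\quad\text{for all }\varphi\in\Phi .
\end{equation}
Given $s$-weights $\psi$ for $\Phi$ and $\psi'$ for $\Phi'$, we call $\nu\in\R^N$ a \emph{coupling} if
\begin{equation}\label{eq:coupling}
\sum_i\nu_ix_i^k\varphi(x_i)\varphi'(x_i)=s^k\,\psi[\varphi]\,\psi'[\varphi']\qquad\text{for }k=0,1,\ \varphi\in\Phi,\ \varphi'\in\Phi' .
\end{equation}
In this appendix, constants depend only on $t$.

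\begin{lemma}[Weights]\label{lem:weights}
\leavevmode
\begin{itemize}
\item[(i)] For any two families and any $0<s_0\le 1/(2t+1)$, there are $s\in[s_0,(2t+1)s_0]$ and $s$-weights $\psi,\psi'$ with entries bounded by $Cs_0^{-t}$. If $\bphi'$ is trivial, then $\nu=\psi$ is a coupling.
\item[(ii)] If both families are Tikhonov at level $\lambda$, then for every $s\in(0,1]$ there are $s$-weights with entries bounded by $C(s+\lambda)^{-t}$, and a coupling with entries bounded by $C(s+\lambda)^{-2t}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We use only the first $t+2$ nodes and give the others weight zero. Since $\dim\Phi\le t+1$, there is $\chi\in\R^{t+2}$ with $\max_i|\chi_i|=1$ and $\sum_i\chi_i\varphi(x_i)=0$ for all $\varphi\in\Phi$. Consider the polynomial
\[
P(s):=\sum_{i=1}^{t+2}\chi_i\prod_{j\le t+2,\ j\ne i}(x_j-s).
\]
Its coefficient of $s^{t+1}$ is $\pm\sum_i\chi_i$, which vanishes because $1\in\Phi$. So $\deg P\le t$. Also $P(x_i)=\chi_i\prod_{j\ne i}(x_j-x_i)$, so $\max_i|P(x_i)|\ge c$.

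Suppose that $|P|<cs_0^t/(t+1)$ at $t+1$ of the points $s_0,2s_0,\dots,(2t+1)s_0$. The Lagrange basis polynomials of those $t+1$ points are bounded by $s_0^{-t}$ on $[0,1]$. Hence $|P|<c$ on $[0,1]$, a contradiction. So $P$ is this small at no more than $t$ of the $2t+1$ points. The same holds for the polynomial built from $\Phi'$. At some point $s$, therefore, both polynomials have absolute value at least $cs_0^t/(t+1)$.

Set $\psi_i:=\chi_i\prod_{j\ne i}(x_j-s)/P(s)$, and define $\psi'$ in the same way. Then $\psi[1]=1$, and the vector $(\psi_i(x_i-s))_i$ is a multiple of $\chi$. This gives \eqref{eq:weight}. If $\Phi'$ consists of the constants, then \eqref{eq:coupling} with $\nu=\psi$ reduces to \eqref{eq:weight}.

(ii) Let $p(x):=(x+\lambda)^t$. For $\varphi\in\Phi$, the product $p\varphi$ is a polynomial of degree at most $t$. Let $w_i$ be the value at $s$ of the $i$th Lagrange basis polynomial of $x_1,\dots,x_N$. Then $|w_i|\le C$, and $\sum_iw_iP(x_i)=P(s)$ for every polynomial $P$ of degree at most $2t+1$. Take
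\[
\psi_i=\psi_i':=w_i\,p(x_i)/p(s),\qquad \nu_i:=w_i\,p(x_i)^2/p(s)^2 .
\]
Then $\psi[\varphi]=\varphi(s)$, and \eqref{eq:weight} and \eqref{eq:coupling} follow from exactness of this rule.
\end{proof}

\begin{lemma}[Spurious singular vectors]\label{lem:ghost}
There is $c_1>0$ such that the following holds. Let $0<s\le c_1$, let $\psi,\psi'$ be $s$-weights with entries bounded by $\Lambda$, and put $\epsilon:=c_1\sqrt s/\Lambda$. Let $\rho=0$; or let $\rho=\sqrt s/2$, provided that there is a coupling $\nu$ with entries bounded by $\Lambda^2$.

Then there are a symmetric $D\times D$ matrix $A$ with $0\preceq A\preceq I/(2D)$, unit eigenvectors $\bh_i,\bq_i$ with eigenvalue $\sigma_i$ for $1\le i\le N$, and unit vectors $v,u$, with the following properties. Write $\bh:=\sum_i\bh_i$ and $\bq:=\sum_i\bq_i$, and for $\varphi\in\Phi$, $\varphi'\in\Phi'$ write
\[
\bh^\perp_\varphi:=\varphi(A^2)\bh-\epsilon\psi[\varphi]v,\qquad \bq^\perp_{\varphi'}:=\varphi'(A^2)\bq-\epsilon\psi'[\varphi']u .
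\]
Then $|Av|^2=|Au|^2=s$, $\ip{\bq}{A\bh}=\rho\epsilon^2$, and
\begin{align}
\ip{\bh^\perp_\varphi}{A^kv}=\ip{\bq^\perp_{\varphi'}}{A^ku}&=0\qquad(k=0,2),\label{eq:even}\\
\ip{\bh^\perp_\varphi}{A^ku}=\ip{\bq^\perp_{\varphi'}}{A^kv}=\ip{\bh^\perp_\varphi}{A^k\bq^\perp_{\varphi'}}&=0\qquad(k=1,3).\label{eq:odd}
\end{align}
If $\rho=0$, every nonzero eigenvalue of $A$ is one of the $\sigma_i$.
\end{lemma}

\begin{proof}
The constants in $O(\cdot)$ below do not depend on $c_1$, which we take small. If $\rho=0$, put $\nu=0$. Split $\R^D$ into $N$ orthogonal planes $E_i$, on which $A$ acts as $\sigma_i$, and five further orthonormal vectors $e_0,\dots,e_4$.

\emph{Components in the planes.} Choose unit vectors $\bh_i,\bq_i\in E_i$ with inner product $\gamma_i:=\rho\epsilon^2\nu_i/\sigma_i$. Since $\gamma_i=O(c_1^2\rho s)$, we have $|\gamma_i|\le1/2$, so they form a basis of $E_i$. Define $\bar v,\bar u\in\bigoplus_iE_i$ by
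\begin{equation}\label{eq:coords}
\ip{\bar v}{\bh_i}=\epsilon\psi_i,\qquad
\ip{\bar v}{\bq_i}=\frac{\rho\epsilon\psi_i'}{\sigma_i},\qquad
\ip{\bar u}{\bh_i}=\frac{\rho\epsilon\psi_i}{\sigma_i},\qquad
\ip{\bar u}{\bq_i}=\epsilon\psi_i' .
\end{equation}
If two vectors of $E_i$ have inner products $(y,y')$ and $(z,z')$ with $(\bh_i,\bq_i)$, then their own inner product is $(yz+y'z'-\gamma_i(yz'+y'z))/(1-\gamma_i^2)$. Since $|\epsilon\psi_i|,|\epsilon\psi'_i|\le c_1\sqrt s$, this gives
\[
|\bar v|^2+|\bar u|^2=O(c_1^2s),\qquad \ip{\bar u}{A^k\bar v}=O(c_1^2\rho s)\quad(k=1,3).
\]

\emph{Completion.} If $\rho>0$, put $\rho_1:=\rho-\ip{\bar u}{A\bar v}$ and $\rho_3:=\rho s-\ip{\bar u}{A^3\bar v}$. Both are positive. Let
\[
\mu:=\sqrt{\rho_3/\rho_1}=\sqrt s\,(1+O(c_1^2)),\qquad y_0^2:=\rho_1/\mu=\tfrac12+O(c_1^2).
\]
If $\rho=0$, put $\mu=y_0=0$. Let $A$ have eigenvalue $\mu$ on $e_0$, eigenvalue $\sigma_1$ on $e_1,e_3$, and eigenvalue $0$ on $e_2,e_4$. For small $c_1$ we have $\mu\le1/(2D)$. Set
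\[
v:=\bar v+y_0e_0+y_1e_1+y_2e_2,\qquad u:=\bar u+y_0e_0+y_3e_3+y_4e_4 .
\]
We have $|\bar v+y_0e_0|^2\le3/4$ and $|A(\bar v+y_0e_0)|^2\le3s/4$. So we can choose $y_1$, with $y_1^2\le s/x_1\le1/4$, to make $|Av|^2=s$, and then $y_2$ to make $|v|=1$. Choose $y_3,y_4$ in the same way. Since $y_0^2\mu=\rho_1$ and $y_0^2\mu^3=\rho_3$ when $\rho>0$, in both cases
\[
\ip{v}{A^kv}=\ip{u}{A^ku}=s^{k/2}\quad(k=0,2),\qquad \ip{v}{A^ku}=\rho s^{(k-1)/2}\quad(k=1,3).
\]

\emph{Orthogonality.} By \eqref{eq:coords}, \eqref{eq:weight} and, when $\rho>0$, \eqref{eq:coupling},
\begin{align*}
\ip{\varphi(A^2)\bh}{A^kv}&=\epsilon\sum_i\psi_i\sigma_i^k\varphi(x_i)=\epsilon\psi[\varphi]\ip{v}{A^kv}&&(k=0,2),\\
\ip{\varphi(A^2)\bh}{A^ku}&=\rho\epsilon\sum_i\psi_i\sigma_i^{k-1}\varphi(x_i)=\epsilon\psi[\varphi]\ip{v}{A^ku}&&(k=1,3),\\
\ip{\varphi(A^2)\bh}{A^k\varphi'(A^2)\bq}&=\rho\epsilon^2\sum_i\nu_i\sigma_i^{k-1}\varphi(x_i)\varphi'(x_i)=\epsilon^2\psi[\varphi]\psi'[\varphi']\ip{v}{A^ku}&&(k=1,3).
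\end{align*}
The first two lines and their analogues for $\bq$ give \eqref{eq:even} and the first two identities in \eqref{eq:odd}. The third line then gives the last one. Taking $\varphi=\varphi'=1$ and $k=1$ in it gives $\ip{\bq}{A\bh}=\rho\epsilon^2$.
\end{proof}

\section{Construction of the Hard Models}\label{app:construction}

\noindent\textbf{Parameters.}
Put $s_0:=c_2\delta/\tau^t$, where $c_2:=\min\{c_1,1\}/(2t+1)$. Note that $\delta/\tau^t\le\tau\le1$. If both families are Tikhonov at level $\lambda$, apply Lemma~\ref{lem:weights}(ii) with $s=s_0$; in this case $s+\lambda\ge c_2\tau$. Otherwise $s_0=c_2\tau$, and we apply Lemma~\ref{lem:weights}(i). Either way, Lemma~\ref{lem:ghost} applies with $\Lambda=C\tau^{-t}\ge1$, and
\begin{equation}\label{eq:scales}
\epsilon\asymp\Delta_n,\qquad \epsilon\sqrt s\asymp\delta .
\end{equation}
We take $\rho=0$ for Theorem~\ref{thm:solution}. We take $\rho=\sqrt s/2$ for Theorem~\ref{thm:functional}, where Lemma~\ref{lem:weights} supplies the coupling.

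\vspace{.5em}\noindent\textbf{Sign changes of the matrix.}
Define subspaces of $\R^D$ by
\begin{align*}
\sX_1&:=\{\bh_\varphi^\perp:\varphi\in\Phi\}, & \sX_2&:=A\sZ_2, & \sX_3&:=\spn\{v,Au\},\\
\sZ_1&:=A\sX_1, & \sZ_2&:=\{\bq_{\varphi'}^\perp:\varphi'\in\Phi'\}, & \sZ_3&:=\spn\{Av,u\}.
\end{align*}
For distinct $j,k\le3$ we have
\begin{equation}\label{eq:blocks}
\sX_j\perp\sX_k,\qquad \sZ_j\perp\sZ_k,\qquad \sZ_j\perp A\sX_k,
\end{equation}
because each inner product between the generators is one of those in \eqref{eq:even} and \eqref{eq:odd}. Let $\sX_4$ and $\sZ_4$ be the orthogonal complements of $\sX_1+\sX_2+\sX_3$ and $\sZ_1+\sZ_2+\sZ_3$.

Given signs $\eta,\omega,\xi$, let $O$ be the symmetric orthogonal matrix that acts as $1,\eta,\omega,\xi$ on $\sX_1,\dots,\sX_4$. Define $O'$ in the same way on $\sZ_1,\dots,\sZ_4$, and put $B:=O'AO$. This matrix has two properties.
\begin{itemize}
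\item[(P1)] $B=A$ on $\sX_1+\R v$, and $B^\top=A$ on $\sZ_2+\R u$. Indeed, $A\sX_1=\sZ_1$, $Av\in\sZ_3$, $A\sZ_2=\sX_2$ and $Au\in\sX_3$, so each sign appears twice.
\item[(P2)] The average $\bar A$ of $B$ over $\xi=\pm1$ does not depend on $(\eta,\omega)$. Indeed, the diagonal blocks $\sX_k\to\sZ_k$ of $B$ equal those of $A$. The off-diagonal blocks with an index $4$ are odd in $\xi$, and the others vanish by \eqref{eq:blocks}.
\end{itemize}

\noindent\textbf{The laws.}
Let $M:=\lfloor c_3n\delta^2\rfloor$, with $c_3$ chosen below. The assumption $\delta\ge C/\sqrt n$ ensures $M\ge100$. Let $\Omega$ be a set of $2^M$ functions from $[0,1)$ to $\{\pm1\}$, chosen as follows.
\begin{itemize}
\item For Theorem~\ref{thm:solution}: all sign functions that are constant on each of $M$ equal intervals $I_1,\dots,I_M$.
\item For Theorem~\ref{thm:functional}: the first $2^M$ Rademacher functions, which are orthonormal.
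\end{itemize}
A law is indexed by $\eta\in\{\pm1\}$, by $\omega\in\Omega$, and by a sign function $\xi$ that is constant on each of $200n^2$ equal intervals.

Draw $R$ uniformly from $[0,1)$. Let $O_R,O'_R,B_R$ be the matrices for the signs $(\eta,\omega(R),\xi(R))$. Given $R$, draw $U,V\in\{\pm1\}^D$ with probabilities
\[
4^{-D}(1+V^\top B_RU).
\]
These are valid because $|V^\top B_RU|\le1/2$. Set $X:=(R,U)$ and $Z:=(R,V)$; both have uniform marginals. The operator $\cT$ fixes functions of $R$ and annihilates Walsh polynomials in $U$ with all terms of degree at least two. For vector-valued $y$,
\begin{equation}\label{eq:action}
\cT\big(y(R)^\top U\big)=(B_Ry(R))^\top V,\qquad \cT^*\big(y(R)^\top V\big)=(B_R^\top y(R))^\top U .
\end{equation}
If $\rho=0$, the spectrum of $\cT^*\cT$ therefore lies in $\{0,x_1,\dots,x_N,1\}$.

For a constant $0<\kappa\le(4D)^{-\beta}/(2D)$, chosen below, define
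\begin{align*}
h_0&:=\kappa(O_R\bh)^\top U=\kappa\big(\bh_1^\perp+\epsilon\omega(R)v\big)^\top U,\\
q_0&:=\kappa\eta(O_R'\bq)^\top V=\kappa\big(\bq_1^\perp+\eta\epsilon\omega(R)u\big)^\top V,
\end{align*}
where $\bh_1^\perp$ and $\bq_1^\perp$ correspond to the constant filter $1$. By (P1),
\begin{equation}\label{eq:rhs}
r_0:=\cT h_0=\kappa\big(A\bh_1^\perp+\epsilon\omega(R)Av\big)^\top V,\qquad
a_0:=\cT^*q_0=\kappa\big(A\bq_1^\perp+\eta\epsilon\omega(R)Au\big)^\top U .
\end{equation}
Both are bounded by $\kappa\sqrt{ND}/(2D)\le1/4$. Given $(X,Z)$, draw $Y,\tilde Y\in\{\pm1\}$ with probabilities
\[
\tfrac14\big(1+Yr_0(Z)+\tilde Ya_0(X)\big).
\]
Then $r_0$ and $a_0$ are the representers of $m$ and $\tilde m$. By \eqref{eq:action}, $h_0$ is a sum of $N$ eigenfunctions of $\cT^*\cT$, each of norm $\kappa$, with eigenvalues $x_1,\dots,x_N$. So $h_0$ is the minimum norm solution, and it satisfies the source condition with $\|w_0\|\le\kappa\sqrt N(4D)^\beta\le1$. The same holds for $q_0$. Finally,
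\begin{equation}\label{eq:theta}
\theta_0=\ip{q_0}{\cT h_0}=\eta\kappa^2\ip{\bq}{A\bh}=\eta\kappa^2\rho\epsilon^2 .
\end{equation}

\noindent\textbf{The classes.}
For $\varphi\in\{1,\varphi_1,\dots,\varphi_t\}$,
\[
\varphi(\cT^*\cT)h_0=\kappa\big(O_R\varphi(A^2)\bh\big)^\top U=\kappa\big(\bh_\varphi^\perp+\epsilon\psi[\varphi]\omega(R)v\big)^\top U .
\]
This function is bounded by $\kappa\sqrt{ND}\le1/2$ and does not depend on $\xi$. Let $\cH$ consist of $0$ and these functions, over all $\omega\in\Omega$. Let $\cQ$ consist of $0$ and the dual analogues, over all $\eta$ and $\omega$. For Theorem~\ref{thm:solution}, replace $\cH$ and $\cQ$ by their convex hulls.

By (P1), the restrictions of $\cT$ to $\cH$ and of $\cT^*$ to $\cQ$ are the same under every law. So $\cF:=\cT(\cH-\cH)$ and $\cG:=\cT^*(\cQ-\cQ)$ are fixed classes bounded by $1$, and they are convex when $\cH$ and $\cQ$ are. This gives Assumption~\ref{ass:closed} and condition (b). Each $f_j$ has the form $(O_R'y)^\top V$ for a fixed vector $y$, so $\|f_j\|_{L_\infty}\le\sqrt D|y|=\sqrt D\|f_j\|$. The dual case is the same, which gives condition (c).

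The conditions on $m$ and $\tilde m$ hold because $|Y|=|\tilde Y|=1$. It remains to bound the Rademacher average in Assumption~\ref{ass:complexity}. For Theorem~\ref{thm:solution}, each element of $\cL$ depends only on $(U,V,Y,\tilde Y)$ and on the interval $I_k$ containing $R$. So $\cL$ lies in a linear space of dimension $4^{D+1}M$, and the average is at most $\delta\sqrt{4^{D+1}M/n}$. For Theorem~\ref{thm:functional}, $\log|\cL|\le CM$. The supremum is attained at $0$ or at one of the functions $\min\{1,\delta/\|l\|\}\,l$ with $l\in\cL$. Bernstein's inequality and a union bound then give an average of at most $C(\delta\sqrt{M/n}+M/n)$. Both bounds are at most $\delta^2$ if $c_3$ is small. We have constructed a $(\beta,\bphi,\bphi')$-model.

\vspace{.5em}\noindent\textbf{Averaging over $\xi$.}
Draw the values of $\xi$ independently and uniformly. With probability at least $0.99$, the $2n$ values of $R$ fall in distinct intervals of its partition. Conditionally on any such values, the signs $\xi(R_i)$ are independent. The law of the sample, averaged over $\xi$, is therefore within total variation distance $0.01$ of $\bar P_{\eta,\omega}^{\otimes2n}$. Here $\bar P_{\eta,\omega}$ is the law with $\bar A$ in place of $B_R$ and with the same conditional law of $(Y,\tilde Y)$, which does not involve $\xi$ by \eqref{eq:rhs}.

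Let $\bar r,\bar a$ be the functions \eqref{eq:rhs} with $\omega$ replaced by $0$, and let $\bar P_0$ be the corresponding law. These functions are bounded by $1/4$, being averages over $\omega(R)=\pm1$. By (P2), $\bar P_0$ does not depend on $(\eta,\omega)$, and
\[
\frac{d\bar P_{\eta,\omega}}{d\bar P_0}=1+\omega(R)\Gamma_\eta,\qquad
\Gamma_\eta:=\kappa\epsilon\,\frac{Y(Av)^\top V+\eta\tilde Y(Au)^\top U}{1+Y\bar r+\tilde Y\bar a}.
\]
Under $\bar P_0$, the variable $\Gamma_\eta$ has mean zero and is independent of $R$. Also $|\Gamma_\eta|\le4\kappa\epsilon\sqrt{sD}\le C\kappa\delta$ by \eqref{eq:scales}. Choose $\kappa$ so small that $2n\,\E_0[\Gamma_\eta^2]\le M/100$. The likelihood ratios $\Pi_{\eta,\omega}$ of the full sample then satisfy
\begin{equation}\label{eq:second}
\E_0[\Pi_{\eta,\omega}\Pi_{\eta,\omega'}]=\big(1+\ip{\omega}{\omega'}\,\E_0[\Gamma_\eta^2]\big)^{2n},\qquad \E_0[\Pi_{\eta,\omega}^2]\le e^{M/100}.
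\end{equation}

\section{Proof of Theorem~\ref{thm:solution}}

Fix $\eta=1$, draw $\omega$ uniformly from $\Omega$, and let $\omega_k$ be its value on $I_k$. The functions $\phi_k:=\sqrt M\,1\{R\in I_k\}\,v^\top U$ are orthonormal under the known law of $X$. By \eqref{eq:even}, $\ip{h_0}{\phi_k}=\kappa\epsilon\omega_k/\sqrt M$. Let $\hat\omega_k\in\{\pm1\}$ be the sign of $\ip{\hat h}{\phi_k}$, and let $d$ be the number of indices with $\hat\omega_k\ne\omega_k$. Bessel's inequality gives
\[
\|\hat h-h_0\|^2\ge\sum_k\ip{\hat h-h_0}{\phi_k}^2\ge\kappa^2\epsilon^2d/M .
\]
If $\hat h\in\cH$, then $\hat h-h_0=y(R)^\top U$, where $y$ is constant on each $I_k$ and takes values in $\sX_1+\R v$. Since $\sX_1\perp v$ and $A\sX_1\perp Av$, we have $|Ay|^2\ge s\ip{y}{v}^2$. By (P1), it follows that
\[
\|\cT(\hat h-h_0)\|^2\ge s\kappa^2\epsilon^2d/M .
\]

If the sample comes from $\bar P_0$, it is independent of $\omega$, and Hoeffding's inequality gives $\Pr(d\le M/4)\le e^{-M/8}$. If it comes from $\bar P_{1,\omega}$, the Cauchy--Schwarz inequality and \eqref{eq:second} then give
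\[
\Pr(d\le M/4)\le e^{M/200}e^{-M/16}\le0.01 .
\]
The same argument applies to $\hat q$, with $u^\top V$ in place of $v^\top U$. On average over $\omega$ and $\xi$, both error counts therefore exceed $M/4$ with probability at least $0.97$. Hence this is so under some law of the model. On that event, both strong errors are at least $\kappa\epsilon/2$. For estimators in $\cH$ and $\cQ$, both weak errors are also at least $\kappa\epsilon\sqrt s/2$. The theorem follows from \eqref{eq:scales}. \qed

\section{Proof of Theorem~\ref{thm:functional}}

For each $\eta$, let $\mathsf M_\eta$ be the law of the sample averaged over $\omega\in\Omega$ and $\xi$. Since $\Omega$ is orthonormal, \eqref{eq:second} gives
\[
\chi^2\Big(2^{-M}\sum_{\omega\in\Omega}\bar P_{\eta,\omega}^{\otimes2n}\ \Big\|\ \bar P_0^{\otimes2n}\Big)\le2^{-M}e^{M/100}\le10^{-4}.
\]
Each $\mathsf M_\eta$ is thus within total variation distance $0.02$ of $\bar P_0^{\otimes2n}$. So $\mathsf M_{1}$ and $\mathsf M_{-1}$ are within $0.04$ of each other. For one of the two values of $\eta$, the sign of $\hat\theta$ differs from $\eta$ with $\mathsf M_\eta$-probability at least $0.48$. The same then holds under some law in that mixture. By \eqref{eq:theta} and \eqref{eq:scales}, on this event
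\[
|\hat\theta-\theta_0|\ge\kappa^2\rho\epsilon^2=\tfrac12\kappa^2(\epsilon\sqrt s)\,\epsilon\ge c\,\delta\Delta_n .
\]
This proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}

The first three steps adapt the localization argument of \citet{source}.

\vspace{.5em}\noindent\textbf{Concentration.}
We use Talagrand's inequality \citep{bousquet} in the following form. For a class of functions with $|l|\le4$ and $\|l\|\le\delta$, with probability at least $1-e^{-x}$, the supremum of $|(\E_n-\E)l|$ is at most twice its mean plus $C(\delta\sqrt{x/n}+x/n)$. Apply it with $x=n\delta^2$ to the functions of norm at most $\delta$ in the symmetric class $[0,1]\cdot\cL$. By symmetrization and Assumption~\ref{ass:complexity}, the mean is at most $2\delta^2$. Rescaling functions of larger norm, we obtain with probability at least $1-e^{-n\delta^2}$,
\begin{equation}\label{eq:conc}
|(\E_n-\E)l|\le C\delta(\|l\|+\delta)\qquad\text{for all }l\in\cL .
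\end{equation}
We work on this event.

\vspace{.5em}\noindent\textbf{Weak metric.}
For $h\in\cH$ let $f_h:=\cT(h_0-h)\in\cF$, so that $\E[\ell(h,f)]=\|f_h\|^2-\|f-f_h\|^2$ for $f\in\cF$. With $d=f-f_h$,
\[
\ell(h,f)-\ell(h,f_h)=2m(W;d)-2hd-2f_hd-d^2 .
\]
This has mean $-\|d\|^2$, and by \eqref{eq:conc} its empirical mean differs from that by at most $C\delta(\|d\|+\delta)$. Similarly, $\E_n[\ell(h,f_h)]\ge\|f_h\|^2-C\delta(\|f_h\|+\delta)$. For a constant $C_1=C_1(K)$ and all $h\in\cH$, it follows that
\begin{equation}\label{eq:game}
\tfrac12\|f_h\|^2-C_1\delta^2\le L_n(h)\le\E_n[\ell(h,f_h)]+C_1\delta^2 .
\end{equation}
Since $f_{h_0}=0$, the function $h_0$ is feasible in the projection step. The left inequality gives (i).

\vspace{.5em}\noindent\textbf{Error of the iterates.}
Now assume that the primal problem is regular. Let $h_{*,0}:=0$ and $g_j:=\hat h_j-h_{*,j}$. By \eqref{eq:iterates}, $f_j=\cT(h_0-h_{*,j})$ satisfies $\cT^*f_j=\lambda(h_{*,j}-h_{*,j-1})$ and $\|f_j\|\le\sqrt\lambda$. Condition (c) then gives $\|f_j\|_{L_\infty}\le K\sqrt\lambda$.

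Compare the objective values of $\hat h_j$ and $h_{*,j}\in\cH$. Using $L_n(\hat h_j)\ge\E_n[\ell(\hat h_j,f_j)]$ and the right inequality of \eqref{eq:game} at $h_{*,j}$, we get
\[
\lambda\|g_j\|_n^2\le2\E_n[g_jf_j]-2\lambda\E_n[g_j(h_{*,j}-\hat h_{j-1})]+C_1\delta^2 .
\]
With $\E$ in place of $\E_n$, the first two terms on the right add up to $2\lambda\ip{g_j}{g_{j-1}}$. Since $\|g_jf_j\|\le K\sqrt\lambda\|g_j\|$ and $\lambda\le1$, \eqref{eq:conc} yields
\[
\lambda\|g_j\|^2\le2\lambda\|g_j\|\|g_{j-1}\|+C\delta\sqrt\lambda\,\|g_j\|+C\delta^2 .
\]
Thus $\|g_j\|\le2\|g_{j-1}\|+C\delta/\sqrt\lambda$. As $g_0=0$, we have $\|g_t\|\le C\delta/\sqrt\lambda$.

\vspace{.5em}\noindent\textbf{The projection.}
Let $g:=\hat h-h_0$. Feasibility of $h_0$ gives $\|\hat h-\hat h_t\|_n\le\|h_0-\hat h_t\|_n$, that is, $\|g\|_n^2\le2\E_n[g(\hat h_t-h_0)]$. By \eqref{eq:conc},
\[
\|g\|^2\le2\ip{g}{g_t}+2\ip{g}{h_{*,t}-h_0}+C\delta\|g\|+C\delta^2 .
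\]
Write $h_0=(\cT^*\cT)^{b/2}w$ with $\|w\|\le1$, which is possible since $\|\cT\|\le1$. Since $0\le(b-1)/2\le t$,
\[
|\ip{g}{h_{*,t}-h_0}|\le\|\cT g\|\sup_{0\le x\le1}x^{(b-1)/2}\Big(\frac{\lambda}{x+\lambda}\Big)^t\le C\delta\lambda^{(b-1)/2}.
\]
Hence $\|g\|^2\le C(\delta^2/\lambda+\delta\lambda^{(b-1)/2})$, which is (ii). The dual statements follow on the same event by symmetry.

\vspace{.5em}\noindent\textbf{The functional.}
Given the first half of the sample, $\hat\theta$ is an average of $n$ independent terms bounded by $5$. Its conditional bias is $-\ip{\hat q-q_0}{\cT(\hat h-h_0)}$ \citep[Lemma 1]{source}. In absolute value this is at most $\cB_n$, and $\cB_n\le C\delta e_n$ if either problem is regular. Hoeffding's inequality completes the proof. \qed

\section{Proof of Corollary~\ref{cor:threshold}}

(i) For $\lambda=\delta^{1/(t+1)}$ we have $\delta e_n\asymp\delta^{(4t+3)/(2t+2)}$. This is $O(n^{-1/2})$ exactly when $\delta=O(n^{-\alpha_t})$. Sufficiency follows from Theorem~\ref{thm:upper}. Necessity follows from Theorem~\ref{thm:functional}(i), which holds at every level $\lambda$ and with both problems regular.

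(ii) The conditional bias is now $o_p(n^{-1/2})$. Replacing $(\hat h,\hat q)$ by $(h_0,q_0)$ in the centered part of $\hat\theta$ changes it by a term with conditional variance at most $C(\|\hat h-h_0\|^2+\|\hat q-q_0\|^2)/n$. It therefore suffices to prove consistency for the problem that need not be regular. Say this is the primal problem, with source order $\beta'$; we may take $\beta'\in(0,1]$. Note that $\lambda\to0$ and $\delta^2/\lambda\to0$.

We work on the event \eqref{eq:conc}, on which empirical and population squared norms over $\cD_X$ differ by $O(\delta)$. Comparing the objective values of $\hat h_j$ and $h_0$, and using \eqref{eq:game}, gives
\begin{equation}\label{eq:compare}
\tfrac12\|\cT(\hat h_j-h_0)\|^2+\lambda\|\hat h_j-\hat h_{j-1}\|_n^2\le\lambda\|h_0-\hat h_{j-1}\|_n^2+2C_1\delta^2 .
\end{equation}
Let $h^\sharp:=\hat h_1$ if $t\ge1$ and $h^\sharp:=\hat h$ if $t=0$, and put $g:=h^\sharp-h_0$. Then $\|\cT g\|=o(1)$ and $\|h^\sharp\|^2\le\|h_0\|^2+o(1)$. For $t\ge1$ this follows from \eqref{eq:compare} with $j=1$. For $t=0$ it follows from the definition of $\hat h$ and Theorem~\ref{thm:upper}(i). By H\"older's inequality for the spectral measure of $g$,
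\[
\|g\|^2=\|h^\sharp\|^2-\|h_0\|^2-2\ip{h_0}{g}\le o(1)+2\|\cT g\|^{\beta'}\|g\|^{1-\beta'}=o(1).
\]
This settles $t=0$. For $j\ge2$, \eqref{eq:compare} gives $\|\hat h_j-h_0\|_n\le2\|\hat h_{j-1}-h_0\|_n+C\delta/\sqrt\lambda$. So $\|\hat h_t-h_0\|_n=o(1)$ when $t\ge1$. Finally $\|\hat h-h_0\|_n\le2\|\hat h_t-h_0\|_n$, and hence $\|\hat h-h_0\|=o(1)$. \qed

\end{document}
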